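\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Contracting Gradient Flows Learn More\\ Than Tractable Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer that contracts in a Riemannian metric has expected generalization gap $O(K/n)$ on $n$ examples, for an explicit constant $K$. We show that the problems learnable with polynomial $K$ are exactly those learnable with polynomially many statistical queries of inverse-polynomial tolerance. Ordinary gradient flow suffices: every statistical query algorithm is efficiently simulated by the flow of one smooth non-convex loss, contracting in an explicit metric that does not depend on the data. We then show that loss minimization cannot reproduce this. One contracting flow learns staircase functions of $d$ variables. A procedure that instead minimizes a sequence of adaptively chosen losses, each tractable with statistical queries, needs $\Omega(d/\log^2 d)$ of them. No assumption is made on the shape or parameterization of these losses. If noisy parity is hard, $d^{1-o(1)}$ losses are needed even with arbitrary polynomial-size solvers.
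\end{abstract}

\section{Introduction}
A stability bound says that an optimizer does not overfit. It does not say that the optimizer learns, since ignoring the data is perfectly stable. \citet{kws} showed that an optimizer contracting at rate $\lambda$ in a Riemannian metric is uniformly stable with parameter $2K/n$, where
\[
K=\frac{\chi L\xi}{\lambda}.
\]
Here $\chi$ measures the conditioning of the metric, $L$ is a Lipschitz constant and $\xi$ bounds the updates. The appeal of this bound is that it does not require convexity. Yet contraction is a strong hypothesis: an autonomous contracting flow has one equilibrium, and its trajectories never separate by more than a factor $\chi$. How much can such an optimizer learn while $K$ stays moderate? And can it do anything that minimizing a well-behaved loss could not?

We answer both questions.
\begin{itemize}
\item \emph{Contraction has exactly the power of statistical queries.} Every statistical query (SQ) algorithm is simulated by an ordinary gradient flow that is contracting with polynomial $K$ (Theorem~\ref{thm:sim}). Conversely, every contracting optimizer is simulated by an SQ algorithm whose number of queries does not depend on the number of parameters (Theorem~\ref{thm:conv}).
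\item \emph{Tractable loss minimization is far weaker.} Staircase functions $x_{i_1}+x_{i_1}x_{i_2}+\cdots$ are a standard model of hierarchical learning, and one contracting flow learns them. Learning them by $r$ successive minimizations of arbitrary bounded losses has SQ complexity $2^{\Omega(\sqrt{d/r})}$ (Theorem~\ref{thm:min}).
\end{itemize}
Theorem~\ref{thm:flows} locates the source of the gap. A contracting gradient flow that learns staircases needs $K=2^{\Omega(\sqrt d)}$ if it is run to its equilibrium, or if its loss is convex.

\subsection{Related Work}
Uniform stability is due to \citet{be}. It was established for gradient methods by \citet{hrs} and under the Polyak--\L{}ojasiewicz (PL) condition by \citet{cp}. The approach through contraction \citep{ls} is that of \citet{kws}; see \citet{ps} and \citet{fab} for recent developments. These papers give sufficient conditions for stability.

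Gradient descent on specially built networks can simulate general learning algorithms \citep{as} and SQ algorithms \citep{akmss}. These are the closest predecessors of Theorem~\ref{thm:sim}, and the idea of storing query answers in the weights comes from them. We also use the randomized rounding of answers of \citet{ilps}. Theorem~\ref{thm:conv} uses multiplicative weights as in \citet{fel}, together with the Gaussian rounding of \citet{rietz}. Staircases were introduced by \citet{stair}, who showed that deep networks learn them by layerwise training. Section~\ref{sec:compare} compares our lower bounds with earlier ones.

\subsection{Statistical Query Background}
Examples $z=(x,y)$ lie in a finite set $Z=X\times Y$ with $|Z|\ge2$. For a signed measure $D$ and a scalar or vector function $\psi$ on $Z$, write $D\psi=\sum_zD(z)\psi(z)$. A training set $S$ is identified with its empirical distribution. A \emph{predictor} is a map $h:X\to[-1,1]$. Its risk is $R_D(h)=\E_D\,\mathrm{cost}(h(x),y)$, where the cost takes values in $[0,1]$ and is $1$-Lipschitz in its first argument.

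\begin{definition}[SQ Algorithm; \citealp{kearns}]
Let $q\ge1$ and $\tau>0$. A $(q,\tau)$-SQ algorithm $\cB$ chooses $q$ functions $\psi:Z\to[-1,1]$, adaptively and possibly at random. An oracle answers each with a number within $\tau$ of $D\psi$. We take $\tau\le1$ without loss of generality. If $\cB$ outputs a predictor, $\err(\cB,D)$ is the supremum of its expected risk over all oracles.
\end{definition}

In \emph{noisy parity} on $b$ bits, a secret $s\in\{0,1\}^b$ is drawn uniformly. An example is a uniform $a\in\{\pm1\}^b$ with label $a^s=\prod_ja_j^{s_j}$, flipped with probability $1/4$. A learner \emph{achieves correlation} $\beta$ if, given a fresh $a$, it outputs a number in $[-1,1]$ whose product with $a^s$ has mean at least $\beta$. The \emph{LPN assumption} is that polynomial-size circuits achieve only negligible correlation \citep{bfkl}. The SQ version of this statement is classical \citep{kearns,bfjkmr}.

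\begin{lemma}\label{lem:parity}
A $(q,\tau)$-SQ algorithm can guarantee correlation at most $2q\tau^{-2}2^{-b/2}$.
\end{lemma}
\begin{proof}
Let the oracle answer as if labels were independent fair signs whenever that is allowed, and fix the learner's coins. By Bessel's inequality, each such answer is disallowed for at most $\tau^{-2}$ secrets. So the output is the same function of $a$ for all but $q\tau^{-2}$ secrets. By Bessel's inequality again, its absolute correlation with $a^s$ has mean at most $2^{-b/2}$. The total is at most $2^{-b/2}+q\tau^{-2}2^{-b}$.
\end{proof}

\subsection{Contraction Background}
An \emph{optimizer} consists of smooth vector fields $\bg(\theta,t,z)$ on a compact convex set $\Omega\subset\R^m$, an initial point, a stopping time $T$, and predictors $h(\theta,\cdot)$. Given a distribution $D$, it runs
\[
\dot\theta_D=\bG_D(\theta_D,t),\qquad \bG_D=\sum_zD(z)\,\bg(\cdot,\cdot,z),
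\]
and returns $h_D=h(\theta_D(T),\cdot)$. We require that $\Omega$ is forward invariant, that $\|\bg\|\le\xi$, and that $h(\cdot,x)$ is $L$-Lipschitz. When $D=S$ this is the sum-separable full-batch model of \citet{kws}.

\begin{definition}[Contracting Optimizer]
The optimizer is \emph{contracting}, with constant $K=\chi L\xi/\lambda$, if for each $D$ there is a metric $\bI\preceq\bM(\theta,t)\preceq\chi^2\bI$ such that $\bJ=\partial_\theta\bG_D$ satisfies
\begin{equation}\label{eq:lyap}
\dot\bM+\bM\bJ+\bJ^\top\bM\preceq-2\lambda\bM\qquad\text{on }\Omega\times[0,T].
\end{equation}
A \emph{randomized} optimizer is a random choice, independent of the data, among optimizers with the same constants.
\end{definition}

The metric may depend on $D$, but the constants may not. In particular they do not depend on $n$. Let $\varphi^D_{t',t}$ be the flow from time $t'$ to time $t$. By \eqref{eq:lyap} its derivative multiplies $\bM$-lengths by at most $e^{-\lambda(t-t')}$. Suppose that $\bg$ is time-independent and \eqref{eq:lyap} holds for all $t\ge0$. Then $\dot\theta$ solves the variational equation, so
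\begin{equation}\label{eq:speed}
\|\dot\theta(t)\|\le\chi e^{-\lambda(t-t')}\|\dot\theta(t')\|\qquad(t\ge t'),
\end{equation}
and all trajectories converge to one point. In this case we also allow $T=\infty$.

\subsubsection{Robustness to a Change of Distribution}
We need the standard robustness estimate in a form that keeps track of the disturbance. A \emph{feature map} is a map from $Z$ to the unit ball of a Hilbert space.

\begin{lemma}\label{lem:robust}
For a contracting optimizer and any distribution $Q$, there is a feature map $\Phi_Q$ such that $\|h_D-h_Q\|_\infty\le K\|(D-Q)\Phi_Q\|$ for all $D$.
\end{lemma}
\begin{proof}
The path $t'\mapsto\varphi^D_{t',t}(\theta_Q(t'))$ joins $\theta_D(t)$ to $\theta_Q(t)$. Its velocity is $\partial_\theta\varphi^D_{t',t}\,(\bG_Q-\bG_D)$, evaluated at $\theta_Q(t')$. Its length in $\bM(\cdot,t)$, and hence its Euclidean length, is at most
\begin{equation}\label{eq:length}
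\chi\int_0^te^{-\lambda(t-t')}\,\big\|(D-Q)\bg(\theta_Q(t'),t',\cdot)\big\|\,dt'.
\end{equation}
For finite $T$, let $\Phi_Q(z)$ be the function $t\mapsto\bg(\theta_Q(t),t,z)/\xi$ in $L^2([0,T],\lambda e^{-\lambda(T-t)}dt)$, and apply Cauchy--Schwarz. For $T=\infty$, let $\Phi_Q=\bg(\theta_Q(\infty),\cdot)/\xi$. By \eqref{eq:speed}, the $D$-trajectory from $\theta_Q(\infty)$ to $\theta_D(\infty)$ has length at most $(\chi\xi/\lambda)\|(D-Q)\Phi_Q\|$.
\end{proof}

Applied to neighboring training sets, the lemma recovers the stability bound $2K/n$. Applied to a sample $S$ of size $n$ from $D$, with the feature map $\Phi_D$, it gives
\begin{equation}\label{eq:sample}
\E\|h_S-h_D\|_\infty\le K/\sqrt n.
\end{equation}
It therefore suffices to study the population output $h_D$.

\section{Main Results}

\subsection{Contracting Gradient Flows Simulate Statistical Queries}
An SQ algorithm branches on each answer. A smooth system can branch only by amplifying small differences, and $q$ successive amplifications would normally make $\chi$ exponential in $q$. We avoid this with staggered thresholds: once one step receives a borderline input, all later steps are switched off.

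\begin{theorem}[Simulation by Gradient Flow]\label{thm:sim}
Let $\cB$ be a $(q,\tau)$-SQ algorithm and $\epsilon\in(0,1)$. There is a randomized optimizer with $\bg=-\nabla_\theta\ell(\theta,z)$, for a smooth time-independent loss $\ell$, with the following properties.
\begin{enumerate}
\item For every $D$, \ $\E R_D(h_D)\le\err(\cB,D)+\epsilon$.
\item It starts at the origin, and both $m$ and $T$ are $O(q\log(2/\tau))$.
\item It is contracting, with $\chi,L,\xi,1/\lambda$ polynomial in $q/(\tau\epsilon)$. The metric is diagonal and time-independent, and depends only on $q,\tau,\epsilon$.
\item Evaluating $\ell$, $\nabla\ell$ or $h$ takes one run of $\cB$ on prescribed answers, one evaluation of the resulting query or predictor, and polynomial overhead.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: a decision tree with a margin.}
For each of the $q$ queries, draw an independent uniform shift of the grid $\tau\mathbb Z$. The grid cuts $[-1,1]$ into at most $2/\tau+2$ intervals. Answer the query $\psi$ with the midpoint of the interval containing $D\psi$. This is a valid oracle. The interval is found by binary search, where each comparison asks for the sign of $D\phi$ with $\phi=(\psi-\text{grid point})/2$.

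Fix the shifts and the coins of $\cB$; they are the only randomness of the optimizer. After padding with $\phi\equiv1$, we obtain a complete binary tree of depth $p=q\lceil\log_2(2/\tau+2)\rceil$. An internal node $v$, written as a string of signs, carries a function $\phi_v:Z\to[-1,1]$. A leaf $v$ carries a predictor $h_v$.

Put $\gamma=\epsilon\tau/(4q)$. Each shift is independent of its query, so $D\psi$ is within $2\gamma$ of the grid with probability at most $\epsilon/q$. Thus, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:margin}
|D\phi_v|\ge\gamma\quad\text{at every internal node on the path followed by }D.
\end{equation}
For property 1 it suffices that the flow returns the predictor at the end of this path whenever \eqref{eq:margin} holds. Contraction must hold whether or not \eqref{eq:margin} does.

\medskip\noindent\textbf{Step 2: the loss.}
Fix an explicit smooth nondecreasing function $\kappa$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. For a small absolute constant $c_0>0$, set $N=3p+1$, $P=8p+16$, $T=2N$, and
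\[
\omega=\frac{c_0}{p^4},\qquad A=4\ln\frac4{\omega\gamma},\qquad \nu=\frac{c_0}{Ap^3},\qquad \chi=e^{2+4A},\qquad V=\frac{\chi Ap}{c_0}.
\]
Constants in $O(\cdot)$ in Steps 2--4 do not depend on $c_0$. The parameter is $\theta=(u,Vc)$, with a memory $u\in[-1,1]^p$ and a clock $c\in[0,2N]$. Define two families of gates,
\[
\rho_j(u)=\prod_{i<j}\kappa(P|u_i|-2j),\qquad \tilde\rho_j(u)=\prod_{i<j}\kappa(P|u_i|-2j-1).
\]
Call $u$ \emph{$j$-critical} if $j\ge2$ and $\min_{i<j}P|u_i|\in[2j,2j+1]$. Directly from the definitions:
\begin{itemize}
\item[(G1)] If $u$ is not $j$-critical, then $\rho_j$ is constant near $u$.
\item[(G2)] If $u$ is $j$-critical, then near $u$ we have $\tilde\rho_i=1$ for $i<j$ and $\tilde\rho_i=0$ for $i\ge j$.
\end{itemize}
Let $\Gamma_k(c)=\kappa(c-k+1)$ and $\alpha_k=\Gamma_k'$. The pulse $\alpha_k\ge0$ is supported inside $(k-1,k)$ and has integral $1$. Let $v_j=(\sgn u_1,\dots,\sgn u_{j-1})$. Define
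\begin{align*}
W_z(u,c)&=\sum_{j=1}^p\Big[-\omega\,\alpha_{3j-1}(c)\,\rho_j(u)\,\phi_{v_j}(z)\Big(u_j-\frac{u_j^3}3\Big)+\frac A4\,\alpha_{3j}(c)\,(1-u_j^2)^2\Big],\\
\ell(\theta,z)&=\frac{V^2}{2N}(c-2N)^2+\frac\nu2\|u\|^2+W_z(u,c),\qquad h(\theta,x)=\rho_{p+1}(u)\,h_{v_{p+1}}(x).
\end{align*}
The first term in the bracket \emph{writes} a comparison weakly into $u_j$, and the second \emph{amplifies} it. Both $\ell$ and $h$ are smooth, since $\rho_j$ vanishes near every point where $v_j$ changes. At most one pulse is active at a time, which gives property 4.

With $W_D=\sum_zD(z)W_z$, the Euclidean gradient flow in $\theta$ is
\begin{align}
\dot c&=2-c/N-V^{-2}\partial_cW_D,\notag\\
\dot u_i&=-\nu u_i+\big(\omega\alpha_{3i-1}\rho_i\,D\phi_{v_i}+A\alpha_{3i}u_i\big)(1-u_i^2)
+\omega\sum_{j>i}\alpha_{3j-1}\frac{\partial\rho_j}{\partial u_i}\,D\phi_{v_j}\Big(u_j-\frac{u_j^3}3\Big).\label{eq:u}
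\end{align}
Since $\partial_cW_D=O(A)$, we have $\dot c\in[1/2,3]$ for $c\le N$. For $c\ge N$ we have $W_D=0$. The domain is forward invariant: $\dot c=2$ at $c=0$, $\dot c=0$ at $c=2N$, and $\dot u_i=-\nu u_i$ at $u_i=\pm1$.

\medskip\noindent\textbf{Step 3: the flow follows the tree.}
By time $T$ the clock has passed $N$, and each pulse has time integral in $[1/3,2]$. Assume \eqref{eq:margin}. We show by induction on $j$ that, from the moment $c=3j$ until time $T$, $u_j$ has the correct sign and $|u_j|>1/4$.

Until $c=3j-2$ we have $u_j=0$. While $3j-2\le c\le3j$, the induction hypothesis gives $\rho_j=1$, and $v_j$ is the correct node. Put $y=e^{\nu t}\sgn(D\phi_{v_j})\,u_j$. During the write pulse, $|u_j|\le2\omega\le1/2$, so $\dot y\ge\frac34\omega\gamma\alpha_{3j-1}$. Hence $y\ge\omega\gamma/4$ at the end of that pulse.

During the amplifying pulse, $\dot y=A\alpha_{3j}(1-u_j^2)y\ge0$. If $y$ stayed below $1/2$, it would be multiplied by at least $e^{A/4}=4/(\omega\gamma)$, a contradiction. So $y\ge1/2$ when $c=3j$.

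Afterwards, as long as $|u_j|\ge1/4$, every gate has zero derivative in $u_j$, so $y$ is constant. Thus $|u_j|\ge e^{-\nu T}/2>1/4$ up to time $T$, which completes the induction. At time $T$ we have $\rho_{p+1}=1$, and the output is the predictor at the correct leaf.

\medskip\noindent\textbf{Step 4: the metric.}
Give the clock coordinate the index $0$, and set
\[
w_0=\frac cN,\qquad w_j=\frac cN+2A\big[(1-\tilde\rho_j)\Gamma_{3j-2}+\Gamma_{3j}+\tilde\rho_j\Gamma_N\big]\quad(1\le j\le p).
\]
Let $\bT=\chi\diag(e^{-w_j})$ and $\bM=\bT^2$. Since $0\le w_j\le2+4A$, we have $\bI\preceq\bM\preceq\chi^2\bI$. Inequality \eqref{eq:lyap} with $\lambda=\nu$ says that the symmetric part of
\[
\bF=-\diag(\dot w_j)+\bT\bJ\bT^{-1}
\]
is at most $-\nu\bI$. We check this at every state and for every $D$.

If $c\ge N$, then $\dot w_j=\dot c/N\ge0$, and $\bJ$ is diagonal with entries $-\nu$ and $-1/N$. The claim follows.

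Now let $c\le N$. Then $\dot w_0\ge1/(2N)$. For $j\ge1$, using $\dot c\ge1/2$ and dropping nonnegative terms,
\[
\dot w_j\ge\frac1{2N}+A\alpha_{3j}+2A(\Gamma_N-\Gamma_{3j-2})\,\frac{d}{dt}\tilde\rho_j .
\]
We claim that the last term is $O(A\nu p^2)$. It vanishes if $c\le3j-3$. By (G2) it also vanishes if $u$ is $k$-critical for some $k$. In the remaining case the pulses belonging to each $i<j$ are over, and the sum in \eqref{eq:u} vanishes by (G1). Then $\dot u_i=-\nu u_i$ for $i<j$. Each partial derivative of $\tilde\rho_j$ is $O(p)$, so the claim holds.

The Jacobian $\bJ$ is the sum of four parts.
\begin{itemize}
\item The two quadratic terms of $\ell$ contribute a negative diagonal matrix.
\item The $u$-Hessian of the amplifying terms contributes a diagonal matrix with entries $A\alpha_{3j}(1-3u_j^2)\le A\alpha_{3j}$.
\item The $u$-Hessian of the active write term, say the $j$th, has norm $O(\omega p^3)$ and \emph{commutes with} $\bT$. Indeed, if $u$ is not $j$-critical, it is diagonal by (G1). If $u$ is $j$-critical, it is supported on the indices $1,\dots,j$, and (G2) gives $w_1=\dots=w_j=c/N+2A$.
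\item The second derivatives of $W_D$ involving the clock coordinate form a matrix of norm $O(A/V)$. After conjugation by $\bT$ its norm is $O(\chi A/V)$.
\end{itemize}
For small $c_0$, the largest eigenvalue of the symmetric part of $\bF$ is therefore at most
\[
-\frac1{2N}+O\big(A\nu p^2+\omega p^3+\chi A/V\big)=-\frac1{2N}+O\Big(\frac{c_0}p\Big)\le-\frac1{4N}\le-\nu .
\]
Finally, $\chi=e^2(4/(\omega\gamma))^{16}$, $\xi=O(V)$ and $L=O(p^{3/2})$ are all polynomial in $q/(\tau\epsilon)$.
\end{proof}

\begin{remark}[Stability on Every Training Set]
The randomness is needed only for accuracy. For every value of the coins and every pair of neighboring training sets, the two predictors differ by at most $2K/n$ at every input.
\end{remark}

\subsection{Statistical Queries Simulate Contracting Optimizers}
The converse holds in any dimension, for fields that need not be gradients, and for metrics that depend on the data and on time.

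\begin{theorem}[Converse]\label{thm:conv}
For every contracting optimizer with constant $K\ge1$ and every $\epsilon\in(0,1)$, there is a $(q,\tau)$-SQ algorithm $\cB$ with $\tau=\epsilon/(2K)$ and $q=\lceil2\tau^{-2}\ln|Z|\rceil$ such that $\err(\cB,D)\le\E R_D(h_D)+\epsilon$ for all $D$.
\end{theorem}
\begin{proof}
Draw the optimizer's coins, and let $Q_1$ be uniform on $Z$. In round $j$, write $\Phi=\Phi_{Q_j}$ and draw a standard Gaussian vector $\zeta$ in the span of $\Phi(Z)$. Ask the query
\[
\psi(z)=\|\Phi(z)\|\,\sgn\langle\zeta,\Phi(z)\rangle .
\]
Put $e_j=(D-Q_j)\psi$. Since $\E_\zeta[\psi(z)\zeta]=\sqrt{2/\pi}\,\Phi(z)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:gauss}
\E_\zeta\,e_j^2\ge\tfrac2\pi\|(D-Q_j)\Phi_{Q_j}\|^2 .
\end{equation}
The answer provides $\hat e_j$ with $|\hat e_j-e_j|\le\tau$. Set $Q_{j+1}\propto Q_j\exp(\hat e_j\psi)$. By Hoeffding's lemma,
\[
\mathrm{KL}(D\|Q_{j+1})-\mathrm{KL}(D\|Q_j)\le-\hat e_je_j+\tfrac12\hat e_j^2\le\tfrac12(\tau^2-e_j^2).
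\]
Summing gives $\sum_je_j^2\le q\tau^2+2\ln|Z|\le2q\tau^2$. Output $h_{Q_j}$ for a uniform $j\le q$; computing it needs no further queries. By \eqref{eq:gauss} and Lemma~\ref{lem:robust}, its expected sup-distance from $h_D$ is at most $\sqrt\pi K\tau\le\epsilon$.
\end{proof}

\begin{remark}[The Characterization]
Suppose examples have polynomial bit length. Up to any inverse-polynomial loss in risk, three classes of learners solve the same problems: SQ algorithms with polynomial $q/\tau$, contracting optimizers with polynomial $K$, and contracting Euclidean gradient flows with polynomial $K$ and polynomially many parameters.
\end{remark}

\subsection{Tractable Loss Minimization Cannot Replace the Flow}\label{sec:min}
Let $d$ be even, $X=\{\pm1\}^d$ and $Y=\{\pm1\}$. For $f:X\to[-1,1]$, let $D_f$ be the distribution with $x$ uniform and $\E[y\,|\,x]=f(x)$. In subscripts we write $f$ for $D_f$. Inner products and $\|\cdot\|_2$ on $X$ refer to the uniform distribution. A \emph{staircase} is a function
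\[
f(x)=\frac1{4d}\sum_{j=1}^{d/2}\sigma_j\,x_{i_1}\cdots x_{i_j},
\]
with signs $\sigma_j$ and distinct indices $i_j$. It has $\|f\|_\infty\le1/8$ and $\|f\|_2^2=1/(32d)$.

In this subsection a \emph{loss} is any function $\ell:\Theta\times Z\to[0,1]$ on any set $\Theta$. We write $\cL_f(\theta)=D_f\,\ell(\theta,\cdot)$ and assume only that minima are attained. A \emph{$\Delta$-minimizer} is a point whose value is within $\Delta$ of the minimum.

\begin{definition}[Learning by Minimization]
An \emph{$r$-stage procedure} chooses a loss and receives a point $\theta_1$, chooses a second loss depending on $\theta_1$ and receives $\theta_2$, and so on. It outputs a predictor $h$ depending on $\theta_1,\dots,\theta_r$. It \emph{learns staircases with slack} $\Delta$ if, for every staircase $f$, we have $\|h-f\|_2\le\frac12\|f\|_2$ whenever each $\theta_i$ is a $\Delta$-minimizer of its loss under $D_f$.
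\end{definition}

\begin{definition}[Solver]
An \emph{$\eta$-solver} for a loss is an algorithm that, for every $f:X\to[-1,1]$, uses samples or statistical queries from $D_f$ to return $\hat\theta$ with $\E\cL_f(\hat\theta)\le\min\cL_f+\eta$.
\end{definition}

A solver must work however the labels are generated, as the usual algorithms for convex or PL losses do. Without such a requirement the question is empty, because the square loss over the set of staircases gives a one-stage procedure. We place no limit on the computation used to choose the losses or to form $h$.

\begin{theorem}[Minimization Needs Nearly Linearly Many Stages]\label{thm:min}
Suppose an $r$-stage procedure, with $r\le d/4$, learns staircases with slack $\Delta$. Put $b=\lfloor\frac12\sqrt{d/r}\rfloor$ and $\eta=\Delta/(8r)$.
\begin{enumerate}
\item If every loss it can choose has an $\eta$-solver that is a $(q,\tau)$-SQ algorithm, then
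\[
\frac q{\tau^2\eta}\ge2^{b/2-1}.
\]
In particular, if $q$, $1/\tau$ and $1/\Delta$ are polynomial in $d$, then $r=\Omega(d/\log^2d)$.
\item Suppose that, as $d\to\infty$, $1/\Delta$ is polynomial and all the losses and their $\eta$-solvers have polynomial-size circuits. Then, under the LPN assumption, $r\ge d^{1-o(1)}$.
\end{enumerate}
\end{theorem}

The idea is that a tractable loss must reward later terms of the staircase geometrically less than earlier ones. Otherwise its minimizer would still fit the later terms after a block of earlier terms is deleted, and finding them would then be a noisy parity problem.

We first fix notation. Draw a staircase with independent uniform signs $\sigma_j$ and with $i_j=2j-1+s_j$, for independent uniform bits $s_j$. Condition on its first $j_0$ terms, where $j_0+b^2\le d/4$. For $0\le k\le b$, let $H_k$ be the sum of the first $j_0+kb$ terms, and let $U_k=f-H_k$. Then $\E[U_k\,|\,H_k]=0$. For $1\le k\le b$, define the \emph{broken staircase}
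\[
f_k=H_{k-1}+4U_k,\qquad\text{so that}\qquad f_k-f=4U_k-U_{k-1}.
\]
It omits the $k$th block of $b$ terms and scales up the terms after it. Let $s\in\{0,1\}^b$ be the bits of that block, and put $a_j=x_{2j-1}x_{2j}$ for $j$ in the block. Since $x_{i_j}=x_{2j-1}a_j^{s_j}$,
\begin{equation}\label{eq:hide}
U_k(x)=a^s\,U_k^0(x),\qquad\|U_k^0\|_\infty\le1/8,
\end{equation}
where $U_k^0$ is $U_k$ with $s$ set to zero. Neither $U_k^0$ nor $H_{k-1}$ depends on $s$.

For a function $\psi$ on $Z$, let $\bar\psi(x)=\frac12(\psi(x,1)-\psi(x,-1))$. Then $(D_f-D_{f'})\psi=\langle f-f',\bar\psi\rangle$. Given a loss, fix a minimizer $\theta_{f'}$ of $\cL_{f'}$ for each $f'$.

\begin{lemma}[One Stage]\label{lem:stage}
Let $\ell$ have an $\eta$-solver. Then at least one of the following holds.
\begin{itemize}
\item[(a)] $\E\big[\cL_f(\theta_{H_b})-\min\cL_f\big]\le\eta+4^{-b}$.
\item[(b)] Correlation $\eta$ for noisy parity on $b$ bits is achieved with one call to the solver, two evaluations of $\ell$, and polynomial overhead. If the solver is a $(q,\tau)$-SQ algorithm, so is this parity learner.
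\end{itemize}
\end{lemma}
\begin{proof}
Write $\Lambda_\theta=-\ell(\theta,\cdot)$. Then $|\bar\Lambda_\theta|\le1/2$ and $\cL_{f'}(\theta)=\cL_0(\theta)-\langle f',\bar\Lambda_\theta\rangle$. Put
\[
\mu_k=\E\langle U_k,\bar\Lambda_{\theta_f}\rangle .
\]
Since $\E[U_k\,|\,H_k]=0$, for every $k$ we have
\begin{equation}\label{eq:sandwich}
\E\min\cL_f\le\E\cL_f(\theta_{H_k})=\E\min\cL_{H_k}\le\E\cL_{H_k}(\theta_f)=\E\min\cL_f+\mu_k .
\end{equation}
Suppose that $4\mu_k\le\mu_{k-1}+2\eta$ for all $1\le k\le b$. As $\mu_0\le1$, we get $\mu_b\le4^{-b}+\eta$, and (a) follows from \eqref{eq:sandwich}.

Otherwise, fix $k$ with $4\mu_k>\mu_{k-1}+2\eta$. Evaluating $\cL_{f_k}$ at $\theta_f$ and using \eqref{eq:sandwich},
\[
\E\min\cL_{f_k}\le\E\min\cL_f-4\mu_k+\mu_{k-1}\le\E\min\cL_{H_{k-1}}-2\eta .
\]
So the solver's output $\hat\theta$ on $D_{f_k}$ satisfies
\begin{equation}\label{eq:corr}
4\,\E\langle U_k,\bar\Lambda_{\hat\theta}\rangle=\E\big[\cL_{H_{k-1}}(\hat\theta)-\cL_{f_k}(\hat\theta)\big]\ge\eta .
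\end{equation}

The parity learner draws all of $f$ except $s$, whose role is played by the unknown secret. Given a parity example $(a,y)$, it draws $x$ uniformly subject to $x_{2j-1}x_{2j}=a_j$ on the block. It then draws a label in $\{\pm1\}$ with mean $H_{k-1}(x)+8yU_k^0(x)$. This mean lies in $[-1,1]$, being a sum of at most $d/2$ terms of size at most $2/d$. Since $\E[y\,|\,a]=a^s/2$, the new example has law $D_{f_k}$ by \eqref{eq:hide}. Averaging over this conversion turns a statistical query to $D_{f_k}$ into one for the parity problem, with the same tolerance.

The learner runs the solver to obtain $\hat\theta$. Given a fresh $a$, it draws $x$ as above and outputs $16\,U_k^0(x)\bar\Lambda_{\hat\theta}(x)\in[-1,1]$. By \eqref{eq:hide} and \eqref{eq:corr}, its correlation is at least $4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Assume first that $\eta\ge4^{-b}$. We claim that case (b) occurs for some loss the procedure can choose and some conditioning.

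Suppose not. Draw the random staircase, and answer stage $i$ with the fixed minimizer for the first $ib^2$ terms of $f$. By induction, the loss in stage $i$ is determined by the first $(i-1)b^2$ terms. Lemma~\ref{lem:stage}, with $j_0=(i-1)b^2$, shows that the answer has expected suboptimality at most $2\eta$ under $D_f$. By Markov's inequality, it fails to be a $\Delta$-minimizer with probability at most $1/(4r)$. Hence $\|h-f\|_2\le\frac12\|f\|_2$ with probability at least $3/4$.

However, $h$ depends only on the first $rb^2\le d/4$ terms. Let $f^-$ be $f$ with all later terms negated. It has the same law as $f$ and produces the same $h$. Since $\|f-f^-\|_2\ge\sqrt2\|f\|_2$, the predictor $h$ is accurate for at most one of the two. So the probability is at most $1/2$, which proves the claim.

Part 1 now follows from Lemma~\ref{lem:parity}; it is immediate if $\eta<4^{-b}$. For part 2, suppose that $r\le d^{1-\epsilon}$ for some $\epsilon>0$ and infinitely many $d$. For these $d$ we have $b=\Omega(d^{\epsilon/2})$, so eventually $\eta\ge4^{-b}$. Hard-wire the loss, its solver, the conditioned terms and the index $k$. This gives circuits of size polynomial in $b$ with inverse-polynomial correlation, contrary to the LPN assumption.
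\end{proof}

\section{Examples}

\subsection{One Flow Against Many Minimizations}\label{sec:stair}
Staircases are easy for SQ algorithms. Having found $i_1,\dots,i_{j-1}$, query $y\,x_{i_1}\cdots x_{i_{j-1}}x_i$ for each unused $i$. Its mean is $\sigma_j/(4d)$ if $i=i_j$, and zero otherwise. So $d^2$ queries of tolerance $1/(10d)$ recover $f$ exactly. Apply Theorem~\ref{thm:sim} and \eqref{eq:sample} with the cost $(h(x)-y)^2/4$. We obtain a single efficiently computable contracting gradient flow with
\[
\E\|h_S-f\|_2^2\le4\epsilon+4K/\sqrt n,\qquad K=\mathrm{poly}(d/\epsilon).
\]

The same greedy search is also a $(d/2)$-stage procedure with slack $1/(10d)$. Stage $j$ minimizes $\frac12(1-\sigma y\,x_{i_1}\cdots x_{i_{j-1}}x_i)$ over at most $2d$ pairs $(\sigma,i)$. The number of stages in Theorem~\ref{thm:min} is therefore optimal up to a factor $O(\log^2d)$.

\subsection{Converged Flows and Geodesically Convex Losses}
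The flow of Theorem~\ref{thm:sim} has a non-convex loss and is stopped with $\lambda T<1$, well before its equilibrium. Some form of each feature is necessary.

\begin{theorem}[Early Stopping and Non-Convexity Are Both Needed]\label{thm:flows}
Let $d\ge4$ and $b=\lfloor\sqrt d/2\rfloor$. Suppose a randomized contracting optimizer, in any dimension, satisfies $\E\|h_f-f\|_2^2\le\frac14\|f\|_2^2$ for every staircase $f$.
\begin{itemize}
\item[(a)] If $\bg=-\nabla\ell(\theta,z)$ and \eqref{eq:lyap} holds for all $t\ge0$, in any metric, then
\[
K\big(2^{-b/4}+2e^{-\lambda T}\big)\ge\frac1{14\sqrt d}.
\]
\item[(b)] If $\bg=-\bM^{-1}\nabla\ell(\theta,t,z)$, where $\bM$ is the contraction metric and does not depend on the data, then $K\ge2^{b/4}/(14\sqrt d)$ for every stopping time.
\end{itemize}
\end{theorem}

Case (b) includes gradient flow on strongly convex losses, and natural gradient flow on geodesically strongly convex losses \citep{ws}.

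\begin{proof}
We first treat (a) with $T=\infty$ and (b) with $T<\infty$. For fixed coins, we construct functions $\Lambda_D:Z\to\R$ such that, for all $D$ and $Q$,
\begin{align}
(D-Q)(\Lambda_D-\Lambda_Q)&\ge\|h_D-h_Q\|_\infty^2,\label{eq:mono}\\
\|\Lambda_D-\Lambda_Q\|_\infty&\le2K^2\|(D-Q)\Phi_Q\|.\label{eq:reg}
\end{align}
Write $\cL_D=D\ell$, also for signed $D$.

\emph{Case (a).} Let $\theta_D$ be the equilibrium. Along the $D$-trajectory from a point $\theta$, let $\varrho(t)=\int_t^\infty\|\dot\theta\|$ be the remaining length. By \eqref{eq:speed}, $\|\dot\theta\|\ge\lambda\varrho/\chi$. Therefore
\[
\cL_D(\theta)-\cL_D(\theta_D)=\int_0^\infty\|\dot\theta\|^2dt\ge-\frac\lambda\chi\int_0^\infty\varrho\dot\varrho\,dt\ge\frac\lambda{2\chi}\|\theta-\theta_D\|^2 .
\]
Set $\Lambda_D=-(\chi L^2/\lambda)\,\ell(\theta_D,\cdot)$. Taking $\theta=\theta_Q$, exchanging $D$ and $Q$, and adding gives \eqref{eq:mono}. Since $\ell$ is $\xi$-Lipschitz, the length bound in the proof of Lemma~\ref{lem:robust} gives \eqref{eq:reg}.

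\emph{Case (b).} Set
\[
\Lambda_D=-2L^2\int_0^Te^{-2\lambda(T-t)}\ell(\theta_D(t),t,\cdot)\,dt .
\]
Let $\theta_\beta$ be the trajectory for $Q+\beta(D-Q)$, and let $\delta=\partial_\beta\theta_\beta$. Then $\delta(0)=0$ and $\dot\delta=\bJ\delta-\bM^{-1}\nabla\cL_{D-Q}$. By \eqref{eq:lyap},
\[
\frac d{dt}\,\delta^\top\bM\delta\le-2\lambda\,\delta^\top\bM\delta-2\,\partial_\beta\cL_{D-Q}(\theta_\beta(t),t).
\]
Integrating in $t$ and then in $\beta$ gives
\[
(D-Q)(\Lambda_D-\Lambda_Q)\ge L^2\int_0^1\|\delta(T)\|^2d\beta\ge L^2\|\theta_D(T)-\theta_Q(T)\|^2,
\]
which implies \eqref{eq:mono}. The Lipschitz constant of $\ell$ in the metric $\bM$ is at most $\chi\xi$. So $|\ell(\theta_D(t),t,z)-\ell(\theta_Q(t),t,z)|$ is at most $\chi\xi$ times \eqref{eq:length}. Now use
\[
\int_{t'}^Te^{-2\lambda(T-t)}e^{-\lambda(t-t')}dt\le\lambda^{-1}e^{-\lambda(T-t')}
\]
and Cauchy--Schwarz to obtain \eqref{eq:reg}.

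\emph{The recursion.} Take the random staircase of Section~\ref{sec:min} with $j_0=0$. Put $\mu_k=\E\langle U_k,\bar\Lambda_f\rangle$, averaging also over the coins. The function $f_k-f$ has mean zero given $H_{k-1}$. So \eqref{eq:mono} gives
\[
4\mu_k-\mu_{k-1}=\E\langle f_k-f,\bar\Lambda_f\rangle\le\E\langle f_k-f,\bar\Lambda_{f_k}\rangle=\E\langle f_k-f,\bar\Lambda_{f_k}-\bar\Lambda_{H_{k-1}}\rangle .
\]
By \eqref{eq:hide} and Bessel's inequality over the $2^b$ functions $a^s$,
\[
\E\|\langle4U_k,\bar\Phi_{H_{k-1}}\rangle\|\le\tfrac12\,2^{-b/2}.
\]
Also $\|f_k-f\|_\infty\le3/8$. Hence \eqref{eq:reg} yields $4\mu_k\le\mu_{k-1}+\frac38K^22^{-b/2}$. Comparing with the zero function in the same way gives $\mu_0=\E\langle f,\bar\Lambda_f-\bar\Lambda_0\rangle\le K^2/32$. Iterating, $4\mu_b\le K^22^{-b/2}$.

Let $f^-=H_b-U_b$. By \eqref{eq:mono} and the symmetry of $U_b$,
\begin{equation}\label{eq:close}
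\E\|h_f-h_{f^-}\|_\infty^2\le\E\langle2U_b,\bar\Lambda_f-\bar\Lambda_{f^-}\rangle=4\mu_b\le K^22^{-b/2}.
\end{equation}
On the other hand, the accuracy assumption and Minkowski's inequality give
\[
\big(\E\|h_f-h_{f^-}\|_2^2\big)^{1/2}\ge(\sqrt2-1)\|f\|_2\ge\frac1{14\sqrt d}.
\]
This proves (b), since \eqref{eq:close} passes to the limit $T=\infty$. For (a), by \eqref{eq:speed} the predictor at time $T$ is within $Ke^{-\lambda T}$ of the equilibrium predictor, to which \eqref{eq:close} applies.
\end{proof}

\begin{remark}[Constant Metrics Do Not Suffice]
Suppose a Euclidean gradient flow contracts in a constant metric. Testing \eqref{eq:lyap} on the eigenvectors of the Hessian shows that the loss is $\lambda$-strongly convex, so case (b) applies with $\bM=\bI$. For gradient flows on staircases, allowing a state-dependent metric thus lowers the best $K$ from $2^{\Omega(\sqrt d)}$ to a polynomial.
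\end{remark}

\section{Weaker Notions of Contraction}

\subsection{Semi-Contraction on a Finite Horizon}
Suppose \eqref{eq:lyap} holds only with $\lambda=0$, on $[0,T]$. Then it holds with $\lambda=1/T$ for the metric $e^{2(1-t/T)}\bM$. So Lemma~\ref{lem:robust} and Theorem~\ref{thm:conv} apply to semi-contracting optimizers, with $K=e\chi L\xi T$. Theorem~\ref{thm:flows}(b) applies as well, after multiplying the loss by the same factor. In particular it covers losses that are merely convex.

\subsection{Valleys of Global Minima}
With semi-contraction, early stopping can be replaced by a choice among global minimizers. Set $\nu=0$ in the loss of Theorem~\ref{thm:sim}. Step 3 is unchanged, and Step 4 gives semi-contraction in the same metric.

For $c\ge N$ we now have $\|\nabla\cL_D\|^2=2\cL_D/N$. For $c\le N$ we have $\|\nabla\cL_D\|^2\ge V^2/4$ and $0<\cL_D\le3NV^2$. So every $\cL_D$ satisfies the PL inequality $\|\nabla\cL_D\|^2\ge\cL_D/(12N)$ on $\Omega$, and its global minimizers form the valley $\{c=2N\}$. The flow converges to this valley, and $u$ does not move after time $T$. The limiting predictor therefore has the accuracy in Theorem~\ref{thm:sim} and stability $2e\chi L\xi T/n$.

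For staircases, this flow learns entirely through its implicit selection of a minimizer. By Theorem~\ref{thm:min} with $r=1$, that selection has no tractable explicit substitute. No regularizer, and no other bounded loss, makes all minimizers of inverse-polynomial slack accurate while remaining tractable in the sense of that theorem.

\section{Concluding Remarks and Comments}

\subsection{Comparison to Related Work}\label{sec:compare}
\citet{akmss} relate gradient descent to SQ learning with no stability requirement, and their converse uses one query per parameter per step. Theorem~\ref{thm:sim} shows that requiring contraction on all training sets costs only polynomial factors. Theorem~\ref{thm:conv} shows that contraction removes the dependence on the number of parameters.

Known lower bounds for staircases, and recent separations for feature learning, are against linear or fixed-feature methods \citep{abm,barz}. \citet{fgv} rule out convex relaxations for problems that are already SQ-hard. Theorem~\ref{thm:min} concerns an SQ-easy problem, and allows arbitrary tractable losses, arbitrary decoding and many adaptive stages.

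\citet{dfkl} and \citet{vs} show that the bias of particular gradient methods is not described by a regularizer. Theorem~\ref{thm:min} rules out something less demanding than such a description: no tractable objective even matches the accuracy of the flow.

\subsection{Future Directions}
The loss in Theorem~\ref{thm:sim} is built for the purpose, and its constants are polynomials of high degree. It remains open whether a standard architecture learns staircases while contracting with polynomial $K$. Theorem~\ref{thm:flows} shows that a proof for gradient flow cannot rest on convergence to a unique equilibrium or on convexity.

Theorem~\ref{thm:conv} bounds queries but not running time, and our contraction results concern full-batch flows. The lower bounds use noisy binary labels and require tractability, or contraction, on broken staircases as well as on true ones. It would be interesting to know whether a similar separation holds for distribution-free learning of halfspaces.

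\begin{thebibliography}{99}\small
\bibitem[Abbe et~al.(2021a)]{stair} E.~Abbe, E.~Boix-Adser\`a, M.~Brennan, G.~Bresler, D.~Nagaraj. The staircase property: How hierarchical structure can guide deep learning. NeurIPS, 2021.
\bibitem[Abbe et~al.(2021b)]{akmss} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
\bibitem[Abbe et~al.(2022)]{abm} E.~Abbe, E.~Boix-Adser\`a, T.~Misiakiewicz. The merged-staircase property. COLT, 2022.
\bibitem[Abbe and Sandon(2020)]{as} E.~Abbe, C.~Sandon. On the universality of deep learning. NeurIPS, 2020.
\bibitem[Barzilai(2026)]{barz} D.~Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335.
\bibitem[Blum et~al.(1993)]{bfkl} A.~Blum, M.~Furst, M.~Kearns, R.~Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.
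\bibitem[Blum et~al.(1994)]{bfjkmr} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
\bibitem[Bousquet and Elisseeff(2002)]{be} O.~Bousquet, A.~Elisseeff. Stability and generalization. JMLR, 2002.
\bibitem[Charles and Papailiopoulos(2018)]{cp} Z.~Charles, D.~Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. ICML, 2018.
\bibitem[Dauber et~al.(2020)]{dfkl} A.~Dauber, M.~Feder, T.~Koren, R.~Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. NeurIPS, 2020.
\bibitem[Fabiani(2026)]{fab} F.~Fabiani. Generalization as a robust performance property of learning-enabled dynamical systems. arXiv:2608.30431.
\bibitem[Feldman(2017)]{fel} V.~Feldman. A general characterization of the statistical query complexity. COLT, 2017.
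\bibitem[Feldman et~al.(2017)]{fgv} V.~Feldman, C.~Guzm\'an, S.~Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.
\bibitem[Hardt et~al.(2016)]{hrs} M.~Hardt, B.~Recht, Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
\bibitem[Impagliazzo et~al.(2022)]{ilps} R.~Impagliazzo, R.~Lei, T.~Pitassi, J.~Sorrell. Reproducibility in learning. STOC, 2022.
\bibitem[Kearns(1998)]{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. Journal of the ACM, 1998.
\bibitem[Kozachkov et~al.(2022)]{kws} L.~Kozachkov, P.~Wensing, J.-J.~Slotine. Generalization in supervised learning through Riemannian contraction. arXiv:2201.06656.
\bibitem[Lohmiller and Slotine(1998)]{ls} W.~Lohmiller, J.-J.~Slotine. On contraction analysis for non-linear systems. Automatica, 1998.
\bibitem[Pehle and Slotine(2026)]{ps} C.~Pehle, J.-J.~Slotine. Riemannian optimization in modular systems. arXiv:2603.03610.
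\bibitem[Rietz(1974)]{rietz} R.~Rietz. A proof of the Grothendieck inequality. Israel Journal of Mathematics, 1974.
\bibitem[Vardi and Shamir(2021)]{vs} G.~Vardi, O.~Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.
\bibitem[Wensing and Slotine(2020)]{ws} P.~Wensing, J.-J.~Slotine. Beyond convexity: Contraction and global convergence of gradient descent. PLoS ONE, 2020.
\end{thebibliography}

\end{document}
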